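\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{algorithm}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[A short proof for the extended Dykstra's algorithm]{A short proof of convergence of the extended Dykstra's algorithm for the best approximation problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pang extended Dykstra's algorithm by a projection onto a changing outer
approximation of the feasible set, and proved that the iterates converge
in norm to the best approximation from any dual starting point. We prove
this theorem, which contains the Boyle-Dykstra theorem, in under a page.
The proof stops at the first sufficiently short sweep of projections,
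where a one-line estimate replaces the customary lemma on square-summable
sequences. No subsequential limit has to be identified with the solution.
The same inequalities recover Pang's $O(1/k)$ rate, and give a polynomial
rate that does not need bounded dual iterates.
\end{abstract}


\maketitle
\tableofcontents{}

\section{Introduction}

Let $C_{1},\dots,C_{m}$ be closed convex subsets of a real Hilbert space
$X$ with nonempty intersection, and let $d\in X$. The best approximation
problem is
\begin{eqnarray}
(BAP) & \min & \tfrac{1}{2}\|x-d\|^{2}\label{eq:BAP}\\
 & \mbox{s.t. } & x\in C:=C_{1}\cap\cdots\cap C_{m}.\nonumber
\end{eqnarray}
Its solution is the projection $P_{C}(d)$. We begin with the algorithms
in question and the existing proofs of their convergence.

\subsection{Dykstra's algorithm and the SHQP strategy}

Dykstra's algorithm \cite{Dyk83} projects onto the sets $C_{i}$ in turn,
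and stores one correction vector for each set. Boyle and Dykstra
\cite{BD86} proved that it converges in norm to $P_{C}(d)$. The
corrections are the iterates of alternating minimization on a dual problem
\cite{Han88,GM89}. That problem need not have a minimizer, and the main
difficulty in the analysis is that the corrections can be unbounded.

Each projection also yields a halfspace containing $C$. The supporting
halfspace - quadratic programming (SHQP) strategy exploits this by
projecting onto an intersection of such halfspaces. Pang \cite{Pan16}
built this step into Dykstra's algorithm. His main theorem
\cite[Theorem A.7]{Pan16} says that the resulting method converges in norm
to $P_{C}(d)$ for arbitrary initial corrections, with no constraint
qualification.

\subsection{\label{sub:earlier}Earlier proofs of convergence}

The proofs known to us that need no constraint qualification have three
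stages.
\begin{enumerate}
\item A descent inequality shows that the step lengths are square summable.
\item A lemma on sequences gives a subsequence along which the step lengths
times the norms of the corrections tend to zero. It is proved by bounding
the length of the first $k$ steps by $O(\sqrt{k})$ and reaching a
contradiction with the divergence of the harmonic series.
\item A limit of a further subsequence is shown to be $P_{C}(d)$, and the
convergence is upgraded from weak to strong, and from the subsequence to
the whole sequence.
\end{enumerate}
This is the route of \cite{BD86}, \cite[Chapter 9]{Deu01},
\cite[Lemma 30.6 and Theorem 30.7]{BC17} and \cite[Appendix A]{Pan16}.
Gaffke and Mathar \cite{GM89} handle the last stage through the dual
objective value. Their argument is adapted to the extended algorithm, in
finite dimensions, in \cite[Theorem 2.10]{Pan17}, with stage (2) intact.
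For the classical algorithm, Pinto \cite{Pin23} replaces the compactness
arguments by finitary estimates, and uses a quantitative form of stage (2)
\cite[Lemma 2.9]{Pin23}.

\subsection{Contributions of this paper}

We prove Pang's theorem in its full generality as Theorem \ref{thm:main}.
We keep stage (1), and replace stages (2) and (3) by a direct bound on a
nonincreasing quantity $v_{k}$ at a single index. The index is the first
one, after a given time, at which the length $a_{k}$ of a sweep falls below
a threshold. Every sweep $j$ since the given time is at least as long, so
$a_{k}\sum a_{j}\leq\sum a_{j}^{2}$. This is all that is needed to control
the corrections. The $O(\sqrt{k})$ bound, the harmonic series, the
identification of a subsequential limit and the passage from weak to strong
convergence all drop out.

We have not seen this choice of index used for Dykstra's algorithm. The
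other ingredients are known. The quantity $v_{k}$, its descent, and the
bound on the corrections by the path length go back to \cite{BD86,GM89}.
The identity in \eqref{eq:gap} and the use of the monotonicity of $v_{k}$
to finish are in \cite[Appendix A]{Pan16}. Inequality \eqref{eq:limsup},
our only use of weak compactness, is a familiar device from the analysis of
Halpern's iteration (see \cite{Wit92}), and a finitary version of it is
applied to Dykstra's algorithm in \cite[Proposition 3.10]{Pin23}.

Section \ref{sec:rates}, which is not needed for the main theorem, derives
convergence rates from the same inequalities.

\subsection{Notation}

For a nonempty closed convex set $D\subset X$, we write $P_{D}$ for the
projection onto $D$, $\dist(\cdot,D)$ for the distance to $D$, and
$\delta^{*}(y,D)=\sup_{z\in D}\langle y,z\rangle$. We take for granted only
that bounded sequences in $X$ have weakly convergent subsequences, that $D$
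is weakly closed, and that
\begin{equation}
\langle u-P_{D}(u),z-P_{D}(u)\rangle\leq0\quad\mbox{for all }u\in X\mbox{ and }z\in D.\label{eq:proj}
\end{equation}
We put $N=m+1$. A sum $\sum_{i}$ runs over $i=1,\dots,N$.

\section{Preliminaries: The extended Dykstra's algorithm}

Here is \cite[Algorithm 3.1]{Pan16}, written with all $N$ projections in
one loop. We call one pass through this loop a sweep.

\begin{algorithm}
\label{alg:ext}(Extended Dykstra's algorithm) Take any
$y_{1}^{0},\dots,y_{m}^{0}\in X$. Put $y_{N}^{0}=0$, $H^{0}=X$ and
$x^{0}=d-\sum_{i}y_{i}^{0}$.

01\quad For $k=1,2,\dots$

02\qquad$x_{0}^{k}:=x^{k-1}$

03\qquad For $i=1,\dots,N$

04\qquad\quad If $i\leq m$, put $C_{i}^{k}:=C_{i}$.

05\qquad\quad If $i=N$, choose a closed convex $C_{N}^{k}$ with $C\subset C_{N}^{k}\subset H^{k-1}$.

06\qquad\quad$x_{i}^{k}:=P_{C_{i}^{k}}(x_{i-1}^{k}+y_{i}^{k-1})$

07\qquad\quad$y_{i}^{k}:=x_{i-1}^{k}+y_{i}^{k-1}-x_{i}^{k}$

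08\qquad End for

09\qquad$x^{k}:=x_{N}^{k}$ and $H^{k}:=\{z:\langle y_{N}^{k},z-x_{N}^{k}\rangle\leq0\}$

10\quad End for
\end{algorithm}

By \eqref{eq:proj} we have $C\subset C_{N}^{k}\subset H^{k}$, so the choice
in line 5 is always possible. Taking $C_{N}^{k}=X$ for all $k$ keeps
$y_{N}^{k}=0$ and gives Dykstra's algorithm with a warmstart.

We record two immediate properties. Line 7 and the choice of $x^{0}$ give
\begin{equation}
y_{i}^{k}-y_{i}^{k-1}=x_{i-1}^{k}-x_{i}^{k},\quad\mbox{and hence}\quad\sum_{i}y_{i}^{k}=d-x^{k}.\label{eq:sum}
\end{equation}
Also, for all $k\geq1$ and $i\in\{1,\dots,N\}$,
\begin{equation}
\langle y_{i}^{k},z\rangle\leq\langle y_{i}^{k},x_{i}^{k}\rangle\quad\mbox{if }z\in C\mbox{ or }z=x_{i}^{k+1}.\label{eq:normal}
\end{equation}
Indeed, such a $z$ lies in $C_{i}^{k+1}$. For $i\leq m$ this set is
$C_{i}$, and \eqref{eq:proj} applies. For $i=N$ it is a subset of $H^{k}$.

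\section{\label{sec:main}Convergence of the extended Dykstra's algorithm}

\begin{thm}
\label{thm:main}\cite[Theorem A.7]{Pan16} (Convergence to the best
approximation) In Algorithm \ref{alg:ext},
\[
\lim_{k\to\infty}\|x_{i}^{k}-P_{C}(d)\|=0\quad\mbox{for every }i\in\{1,\dots,N\}.
\]
\end{thm}

\begin{proof}
Translating $d$, the sets and the points $x_{i}^{k}$ by a common vector
leaves the $y_{i}^{k}$ unchanged, so we may assume that $P_{C}(d)=0$. Then
$0\in C$, and $\langle d,z\rangle\leq0$ for all $z\in C$. For $k\geq1$, let
\[
v_{k}=\tfrac{1}{2}\|x^{k}\|^{2}+\sum_{i}\langle y_{i}^{k},x_{i}^{k}\rangle,\qquad
a_{k}=\sum_{i}\|x_{i}^{k}-x_{i-1}^{k}\|,\qquad
b_{k}=\sum_{i}\|y_{i}^{k}\|.
\]
The triangle inequality and \eqref{eq:sum} give
$\|x_{i}^{k}-x^{k}\|\leq a_{k}$ and $b_{k+1}\leq b_{k}+a_{k+1}$. By
\eqref{eq:normal} with $z=0$, we have $v_{k}\geq\frac{1}{2}\|x^{k}\|^{2}$.
It therefore suffices to show that $a_{k}\to0$ and $v_{k}\to0$.

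\emph{Step 1: Descent.} For $k\geq2$, \eqref{eq:normal} and \eqref{eq:sum}
give
\begin{align*}
\langle y_{i}^{k-1},x_{i}^{k-1}\rangle-\langle y_{i}^{k},x_{i}^{k}\rangle
 & \geq\langle y_{i}^{k-1}-y_{i}^{k},x_{i}^{k}\rangle=\langle x_{i}^{k}-x_{i-1}^{k},x_{i}^{k}\rangle\\
 & =\tfrac{1}{2}\|x_{i}^{k}\|^{2}-\tfrac{1}{2}\|x_{i-1}^{k}\|^{2}+\tfrac{1}{2}\|x_{i}^{k}-x_{i-1}^{k}\|^{2}.
\end{align*}
Summing over $i$, we get
\begin{equation}
v_{k-1}-v_{k}\geq\tfrac{1}{2}\sum_{i}\|x_{i}^{k}-x_{i-1}^{k}\|^{2}\geq\frac{a_{k}^{2}}{2N}.\label{eq:descent}
\end{equation}
So $\{v_{k}\}$ is nonincreasing, $\{x^{k}\}$ is bounded, and
$\sum_{k}a_{k}^{2}<\infty$. In particular, $a_{k}\to0$.

\emph{Step 2: An upper bound.} By \eqref{eq:sum},
\begin{equation}
v_{k}=\tfrac{1}{2}\|x^{k}\|^{2}+\langle d-x^{k},x^{k}\rangle+\sum_{i}\langle y_{i}^{k},x_{i}^{k}-x^{k}\rangle\leq\langle d,x^{k}\rangle+a_{k}b_{k}.\label{eq:gap}
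\end{equation}
Since $\dist(x^{k},C_{i})\leq a_{k}\to0$ for $i\leq m$, every weak
subsequential limit of the bounded sequence $\{x^{k}\}$ lies in $C$, where
$\langle d,\cdot\rangle\leq0$. Hence
\begin{equation}
\limsup_{k\to\infty}\,\langle d,x^{k}\rangle\leq0.\label{eq:limsup}
\end{equation}

\emph{Step 3: The first short sweep.} Given $\epsilon>0$, choose $n\geq1$
so that $\sum_{j>n}a_{j}^{2}\leq\epsilon$ and
$\langle d,x^{j}\rangle\leq\epsilon$ for all $j>n$. As $a_{j}\to0$, there
is a first index $k>n$ with $a_{k}b_{n}\leq\epsilon$. Because it is the
first, $a_{k}\leq a_{j}$ for $n<j\leq k$. Therefore
\begin{equation}
a_{k}b_{k}\leq a_{k}\Big(b_{n}+\sum_{j=n+1}^{k}a_{j}\Big)\leq a_{k}b_{n}+\sum_{j=n+1}^{k}a_{j}^{2}.\label{eq:short}
\end{equation}
The right side is at most $2\epsilon$, so $v_{k}\leq3\epsilon$ by
\eqref{eq:gap}. Since $\{v_{j}\}$ is nonincreasing and $\epsilon$ was
arbitrary, $v_{j}\to0$.
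\end{proof}

\begin{rem}
(Scope of the proof) The dual objective may be $+\infty$ at the starting
point. This does no harm, as the descent begins from $v_{1}$, which is
always finite. Moreover, the proof uses only \eqref{eq:sum},
\eqref{eq:normal} and the fact that each sweep visits each $C_{i}$. With a
larger $N$, it thus covers the variant with several changing sets per sweep
suggested in \cite[Remark 3.3]{Pan16}.
\end{rem}

\section{\label{sec:rates}Convergence rates}

The dual objective of \eqref{eq:BAP}, and its counterpart after sweep $k$,
are
\begin{align*}
h(y_{1},\dots,y_{m}) & =\tfrac{1}{2}\Big\| d-\sum_{i=1}^{m}y_{i}\Big\|^{2}+\sum_{i=1}^{m}\delta^{*}(y_{i},C_{i}),\\
h^{k}(y_{1},\dots,y_{N}) & =\tfrac{1}{2}\Big\| d-\sum_{i=1}^{N}y_{i}\Big\|^{2}+\sum_{i=1}^{m}\delta^{*}(y_{i},C_{i})+\delta^{*}(y_{N},H^{k}).
\end{align*}
The translation in Section \ref{sec:main} adds the constant
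$\frac{1}{2}\|P_{C}(d)\|^{2}-\langle d,P_{C}(d)\rangle$ to all these
functions. So we continue to assume that $P_{C}(d)=0$, and keep the
notation $v_{k}$, $a_{k}$, $b_{k}$.

Every term of $h$ is now nonnegative. By \eqref{eq:proj}, \eqref{eq:sum}
and the definition of $H^{k}$, we have
$h^{k}(y_{1}^{k},\dots,y_{N}^{k})=v_{k}$. For a run with $C_{N}^{k}=X$
these numbers are values of $h$, and they tend to zero. Thus $\inf h=0$,
and for every run
\[
v_{k}=h^{k}(y_{1}^{k},\dots,y_{N}^{k})-\inf h\geq\tfrac{1}{2}\|x^{k}-P_{C}(d)\|^{2}.
\]
If $h$ has a minimizer $(y_{1}^{*},\dots,y_{m}^{*})$, then every term of
$h$ vanishes there. This means that $\sum_{i=1}^{m}y_{i}^{*}=d$ and
$\langle y_{i}^{*},\cdot\rangle\leq0$ on $C_{i}$, so
\begin{equation}
\langle d,x^{k}\rangle\leq\sum_{i=1}^{m}\langle y_{i}^{*},x^{k}-x_{i}^{k}\rangle\leq a_{k}\sum_{i=1}^{m}\|y_{i}^{*}\|.\label{eq:dualmin}
\end{equation}

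\subsection{Bounded dual iterates}

We first recover the rate theorem of \cite{Pan16}. The recurrence in its
proof is the one used in \cite{BT13,CP15,Pan16}.

\begin{thm}
\cite[Theorem 4.5]{Pan16} ($O(1/k)$ rate) If $h$ has a minimizer and the
iterates $y_{i}^{k}$ are bounded, then $v_{k}=O(1/k)$.
\end{thm}

\begin{proof}
By \eqref{eq:gap} and \eqref{eq:dualmin}, $v_{k}$ is at most a constant
times $a_{k}$. So \eqref{eq:descent} gives a $B>0$ with
$v_{k-1}\geq v_{k}+v_{k}^{2}/B$ for all $k\geq2$. Let
$A=\max\{v_{1},2B\}$. If $v_{k}>A/k$ for some $k\geq2$, then
$v_{k-1}>A/k+2A/k^{2}\geq A/(k-1)$. Since $v_{1}\leq A$, induction shows
that $v_{k}\leq A/k$ for all $k$.
\end{proof}

\subsection{Possibly unbounded dual iterates}

By \eqref{eq:descent}, the last sum in \eqref{eq:short} is at most
$2N(v_{n}-v_{k})$. Repeating Step 3 then gives a polynomial rate with no
assumption on the size of the corrections. For other rates, see
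\cite{Pin23}, which assumes a modulus of regularity, and \cite{WP23}, which
treats cone reducible sets under a relative interior condition.

\begin{thm}
(Polynomial rate) Let $\gamma\in(0,1]$, and suppose that one of the
following holds:
\begin{enumerate}
\item $\gamma=1$ and $h$ has a minimizer.
\item For each bounded $S\subset X$ there is a $\kappa>0$ such that
\[
\dist(x,C)\leq\kappa\max_{1\leq i\leq m}\dist(x,C_{i})^{\gamma}\quad\mbox{for all }x\in S.
\]
\end{enumerate}
Then $v_{k}=O(k^{-\beta})$, where
\[
\theta=\frac{4N+1}{4N+2},\qquad\rho=\min\Big\{\frac{1}{8N+4},\theta^{1/\gamma}\Big\},\qquad\beta=\frac{\log\theta}{2\log\rho}>0.
\]
\end{thm}

\begin{proof}
There is a $K>0$ with $\langle d,x^{k}\rangle\leq Ka_{k}^{\gamma}$ for all
$k\geq1$. In case (1) this is \eqref{eq:dualmin}. In case (2) it follows
from the boundedness of $\{x^{k}\}$ and
\[
\langle d,x^{k}\rangle\leq\langle d,x^{k}-P_{C}(x^{k})\rangle\leq\|d\|\dist(x^{k},C).
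\]
Put $E=4\max\{1,K,v_{1},b_{1}\}$, $\epsilon_{t}=E\theta^{t}$ and
$r_{t}=\rho^{t}$. Then $Kr_{t}^{\gamma}$ and $r_{t}^{2}$ are both at most
$\epsilon_{t}/4$. Let $n_{0}=1$, and let $n_{t+1}$ be the first index
$k>n_{t}$ with $a_{k}\leq r_{t}$. We claim that
\begin{equation}
v_{n_{t}}\leq\epsilon_{t}\quad\mbox{and}\quad r_{t}b_{n_{t}}\leq\epsilon_{t}/4\quad\mbox{for all }t\geq0.\label{eq:claim}
\end{equation}
This holds for $t=0$. Assume it for $t$, and write $n=n_{t}$ and
$k=n_{t+1}$. Since $a_{k}\leq r_{t}<a_{j}$ for $n<j<k$, inequality
\eqref{eq:short} applies. With \eqref{eq:gap} and \eqref{eq:descent}, it
gives
\[
v_{k}\leq Kr_{t}^{\gamma}+r_{t}b_{n}+2N(v_{n}-v_{k})\leq\tfrac{1}{2}\epsilon_{t}+2N(\epsilon_{t}-v_{k}),
\]
that is, $v_{k}\leq\theta\epsilon_{t}=\epsilon_{t+1}$. Similarly,
\[
r_{t}b_{k}\leq r_{t}b_{n}+\sum_{j=n+1}^{k-1}a_{j}^{2}+r_{t}^{2}\leq(2N+\tfrac{1}{2})\epsilon_{t}=(2N+1)\epsilon_{t+1}.
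\]
Multiplying by $\rho$ completes the induction.

By \eqref{eq:descent} and \eqref{eq:claim},
$(n_{t+1}-n_{t}-1)r_{t}^{2}\leq2NE$. Summing a geometric series gives an
$A$ with $n_{t+1}\leq A\rho^{-2t}$ for all $t$. For $n_{t}\leq k<n_{t+1}$,
we conclude that
$v_{k}\leq E\theta^{t}=E(\rho^{2t})^{\beta}\leq E(A/k)^{\beta}$.
\end{proof}

\section{Conclusion}

The convergence of Dykstra's algorithm, with warmstarts and SHQP steps,
follows from the descent inequality \eqref{eq:descent} and the upper bound
\eqref{eq:gap}, evaluated at the first short sweep. Repeating this choice
gives a polynomial rate whenever a dual minimizer exists or a H\"older
error bound holds. We have not tried to optimize its exponent.

\begin{thebibliography}{Dyk83}

\bibitem[BC17]{BC17} H.H. Bauschke and P.L. Combettes, \emph{Convex
analysis and monotone operator theory in Hilbert spaces}, 2nd ed.,
Springer, 2017.

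\bibitem[BD86]{BD86} J.P. Boyle and R.L. Dykstra, \emph{A method for
finding projections onto the intersection of convex sets in Hilbert
spaces}, Advances in Order Restricted Statistical Inference, Lecture Notes
in Statistics, vol.~37, Springer, 1986, pp.~28--47.

\bibitem[BT13]{BT13} A. Beck and L. Tetruashvili, \emph{On the convergence
of block coordinate descent type methods}, SIAM J. Optim. \textbf{23}
(2013), 2037--2060.

\bibitem[CP15]{CP15} A. Chambolle and T. Pock, \emph{A remark on
accelerated block coordinate descent for computing the proximity operators
of a sum of convex functions}, SMAI J. Comput. Math. \textbf{1} (2015),
29--54.

\bibitem[Deu01]{Deu01} F. Deutsch, \emph{Best approximation in inner
product spaces}, Springer, 2001.

\bibitem[Dyk83]{Dyk83} R.L. Dykstra, \emph{An algorithm for restricted
least squares regression}, J. Amer. Statist. Assoc. \textbf{78} (1983),
837--842.

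\bibitem[GM89]{GM89} N. Gaffke and R. Mathar, \emph{A cyclic projection
algorithm via duality}, Metrika \textbf{36} (1989), 29--54.

\bibitem[Han88]{Han88} S.-P. Han, \emph{A successive projection method},
Math. Programming \textbf{40} (1988), 1--14.

\bibitem[Pan16]{Pan16} C.H.J. Pang, \emph{The supporting halfspace -
quadratic programming strategy for the dual of the best approximation
problem}, arXiv:1601.01174, 2016.

\bibitem[Pan17]{Pan17} C.H.J. Pang, \emph{Dykstra splitting and an
approximate proximal point algorithm for minimizing the sum of convex
functions}, arXiv:1709.09499, 2017.

\bibitem[Pin23]{Pin23} P. Pinto, \emph{On the finitary content of Dykstra's
cyclic projections algorithm}, arXiv:2306.09791, 2023.

\bibitem[Wit92]{Wit92} R. Wittmann, \emph{Approximation of fixed points of
nonexpansive mappings}, Arch. Math. \textbf{58} (1992), 486--491.

\bibitem[WP23]{WP23} X. Wang and T.K. Pong, \emph{Convergence rate analysis
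of a Dykstra-type projection algorithm}, arXiv:2301.03026, 2023.

\end{thebibliography}

\end{document}
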